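# Polynomial Readouts for Shifted Templates: How Smoothness and Degree Determine Prediction Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed smooth manifold, a small pilot sample can configure an efficient affine readout, and a smaller one suffices for a quadratic readout. We ask how far polynomial degree can substitute for pilot labels when the ambient dimension is unrestricted. Consider the shifts of a known $d$-dimensional template in Gaussian white noise, with squared Fourier coefficients of order $|m|^{-d-2s}$ for a noninteger $s>0$. With $1\le k\le n/2$ pilot labels and any fixed degree $p$, the minimax risk has order $n^{-1}(1+n/k^{\max(s,1)})^{\rho^p}$, where $\rho=d/(d+2s)$. Each added degree thus multiplies the excess exponent by $\rho$, but no fixed degree reduces the order of the pilot needed for the parametric rate. The lower bound extends to analytic closed curves of growing ambient dimension and uniformly bounded curvature. For a moving edge of known contrast, we find the exact minimax constant at every fixed degree. We also show that the least degree giving the parametric rate for this edge is $\log_2\log_2(n/k)+O(1)$.

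## 1 Introduction

A predictor can exploit low-dimensional structure while treating most of its labels very simply. Han et al. (2026) let $k$ of $n$ labels, the *pilot*, configure a readout of the others. On a fixed smooth $d$-manifold, an affine readout has risk asymptotic to $d/n$ when $n^{1/2}\ll k\ll n$. For a quadratic readout, $n^{1/3}\ll k\ll n$ suffices. Can higher degree keep reducing the pilot, uniformly over models of comparable regularity?

Uniformity matters for images, the motivating application of these budget laws. The ambient dimension of an image model grows with resolution, and a moving sharp edge traces a nondifferentiable curve (Wakin et al., 2005). Fixed-manifold limits cover neither feature. We therefore work in a Hilbert space and optimize over all readouts of a given degree.

The gain from degree comes from multiplication. For a template of smoothness $s$, a linear statistic estimates a bump of width $t$ in the unknown shift with variance of order $1/(nt^{2s})$. Multiplying a finer statistic by this *gate* suppresses its noise whenever the shift lies outside the bump. A degree-$p$ readout can nest $p-1$ gates, and optimizing their widths gives the exponent $\rho^p$. The main difficulty is to show that no other polynomial does better. We do so through a recursion that bounds the number of locations resolved at degree $p$ by the numbers resolved at lower degrees.

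Our main contributions are:

1. **A sharp rate for every fixed degree.** For known templates with two-sided power-law spectra and noninteger smoothness, we determine the minimax risk up to constants over the range $1\le k\le n/2$.
2. **Limits on the pilot exponents.** Over uniformly bi-Lipschitz closed curves in arbitrary dimension, no fixed degree lowers the exponent $1/2$ under a $C^2$ bound, or the exponent $1/3$ under a $C^3$ bound.
3. **Exact laws for an edge of known contrast.** We obtain the minimax constant in closed form for each fixed degree. We also determine, up to an additive constant, the degree at which the parametric rate returns.

## 2 Related work

**Pilot-configured prediction.** The closest work is Han et al. (2026), who introduce the two-block experiment used here. They prove sharp affine laws on fixed smooth manifolds and on one growing sequence of rotation orbits. For quadratic readouts they give a sufficient pilot size, without a lower bound on that size. Su & Wang (2025) study the square-root boundary for a particular one-step estimator. Our lower bounds cover all readouts of each degree.

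**Linear estimation of irregular signals.** Linear methods are known to be suboptimal on spatially inhomogeneous classes (Donoho & Johnstone, 1998). Hayakawa & Suzuki (2019) prove an $n^{-1/2}$ lower bound for linear estimation of step functions, which is the rate we recover at $p=1$, $k=0$. The Brownian likelihood of a change point is classical (Ibragimov & Has'minskii, 1981). We evaluate our constants with the identity of Dufresne (1990).

**Low-degree estimation.** Schramm & Wein (2022) and Sohn & Wein (2025) bound polynomial estimation error in planted models, and Koehler & Risteski (2018) do so in a sparse latent-variable model. Those bounds show when polynomials barely improve on a constant. In our problem every degree is consistent, and we must separate the rates of consecutive degrees. Our nested widths resemble the time grids of batched bandits (Perchet et al., 2016), although a readout makes no sequential decisions.

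## 3 Degree laws for nonlinear label budgets

Let $M$ be a known compact subset of a separable real Hilbert space $\mathcal H$. For an unknown $v\in M$ and $r=n-k$, we observe

$$Z_0=v+k^{-1/2}\varepsilon_0,\qquad Z_1=v+r^{-1/2}\varepsilon_1,$$

where $\varepsilon_0,\varepsilon_1$ are independent standard white noises. When $k=0$ there is no pilot.

Let $\mathcal P_p$ be the Gaussian $L^2$-closure of the polynomials of degree at most $p$ in finitely many coordinates of $Z_1$. A *degree-$p$ readout* is a measurable estimator whose coordinates lie in $\mathcal P_p$ once $Z_0$ and an independent seed are fixed. Write $R_p$ for the infimum of $\sup_{v\in M}\mathbb E\|\widehat v-v\|^2$ over this class. In finite dimension, $R_1$ is the pilot-affine risk of Han et al.

Take $\mathcal H=L^2(\mathbb T^d)$ and $M=\{h(\theta)=f(\cdot-\theta):\theta\in\mathbb T^d\}$. The real template $f$ is known and satisfies

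$$c_0|m|^{-d-2s}\le|\widehat f(m)|^2\le C_0|m|^{-d-2s},\qquad m\in\mathbb Z^d\setminus\{0\}. \tag{1}$$

For noninteger $s$, the map $h$ has Hölder smoothness $s$. It is an embedding of class $C^s$ when $s>1$.

**Theorem 3.1 (Degree–budget law).** *Fix integers $d,p\ge1$, a noninteger $s>0$, and $0<c_0\le C_0$. Put $\rho=d/(d+2s)$. Under (1), uniformly over $1\le k\le n/2$,*

$$nR_p\asymp\left(1+\frac{n}{k^{\max(s,1)}}\right)^{\rho^p}. \tag{2}$$

*The minimax risk over all estimators has order $1/n$.*

Thus $R_p=O(1/n)$ if and only if $k\gtrsim n^{1/\max(s,1)}$, whatever the fixed degree. For $s<1$, no vanishing pilot fraction suffices.

Below this threshold, degree has a strong effect. A sawtooth has $d=1$ and $s=1/2$. With $k\asymp\sqrt n$, its affine, quadratic and cubic normalized risks have orders $n^{1/4}$, $n^{1/8}$ and $n^{1/16}$.

### 3.1 Smooth curves with bounded geometry

The lower bound uses only finitely many frequencies. It therefore applies to finite-dimensional smooth manifolds of the kind studied by Han et al.

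**Corollary 3.2 (Limits on pilot exponents).** *Fix a noninteger $s>1$ and $0<\beta<1/s$. Let $k=\lfloor n^\beta\rfloor$ and $m_n=\lceil n^{1/(2s)}\rceil$. The analytic closed curves*

$$h_n(\theta)=\big(m^{-s-1/2}\cos2\pi m\theta,\ m^{-s-1/2}\sin2\pi m\theta\big)_{1\le m\le m_n}$$

*are uniformly bi-Lipschitz and uniformly bounded in $C^s$. Their unrestricted minimax risk is $O(1/n)$. For every fixed $p\ge1$ and all large $n$,*

$$nR_p\ge c_{p,s}\,n^{(1-\beta s)/(1+2s)^p}.$$

*If $\beta>1/(2s)$, this also holds for scalar labels with standard Gaussian noise and designs $X_0^TX_0=kI$, $X_1^TX_1=rI$.*

Given $\beta<1/2$, take $s$ slightly above $2$. Given $\beta<1/3$, take $s$ slightly above $3$. In each case the normalized risk diverges polynomially at every fixed degree. The two pilot exponents of Han et al. therefore cannot be lowered uniformly under the corresponding derivative bounds.

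## 4 Exact prediction risk for a moving edge

For fixed $a>0$, consider

$$M=\{1_{[0,\theta]}:0\le\theta\le a\}\subset L^2[0,a].$$

The risks $R_p$ are invariant under Hilbert-space congruence, since directions orthogonal to the affine hull contain only noise. This model therefore covers every occlusion $f_0+(f_1-f_0)1_{\Omega_\theta}$ of one known image by another, provided the known regions $\Omega_\theta$ are nested and grow continuously in measure. The parameter $a$ is the squared distance between the first and last images.

**Theorem 4.1 (Exact edge constants).** *Fix $a>0$ and $p\ge1$, and put $\gamma=2^{-p}$. If $k\to\infty$ and $k/n\to0$, then*

$$nR_p\sim\frac{\Gamma(2-\gamma)\,\Gamma(1-\gamma)^2}{\Gamma(2-2\gamma)}\left(\frac n{2k}\right)^{\gamma}. \tag{3}$$

*If $k=0$ and $n\to\infty$, then $nR_p\sim(na/4)^\gamma$.*

In particular, the optimal pilot-affine risk is asymptotic to $(\pi/2)^{3/2}/\sqrt{nk}$. The law (3) does not depend on the two images or on the shape of the boundary.

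### 4.1 The degree needed for the parametric rate

Formula (3) suggests that degree about $\log_2\log_2(n/k)$ removes the divergence. Confirming this requires bounds that are uniform in $p$.

**Theorem 4.2 (Critical degree).** *In the edge model, let $L=r/k$ if $ka\ge1$, or $L=na$ if $k=0$. Suppose $L\ge2$. There is an absolute constant $C$ such that*

$$rR_p\ge\frac{L^{2^{-p}}}{140}\quad\text{for all }p\ge1,\qquad\quad rR_p\le C\quad\text{for }p\ge\log_2\log_2L+10.$$

Hence, for each fixed $C'\ge C$, the least degree with $rR_p\le C'$ is $\log_2\log_2L+O(1)$.

## 5 Discussion and conclusion

For the templates studied here, smoothness fixes the pilot size needed for the parametric rate, while degree fixes the cost of a smaller pilot. For an edge, a doubly logarithmic degree replaces the pilot altogether.

These results are compatible with the fixed-manifold theorems of Han et al., and an individual smooth manifold may need a much smaller pilot. Our upper bounds use knowledge of the template, including its amplitude. Theorem 3.1 excludes integer $s$, and its constants depend on $p$. Exact constants and bounds uniform in degree are proved only for the edge.

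## Appendix guide

Appendix A records two tools. Appendix B proves Theorem 3.1 and Corollary 3.2. Appendix C proves Theorem 4.1, and Appendix D proves Theorem 4.2.

## A Gaussian polynomials and gates

**Chaos expansion.** We use the standard Wiener chaos expansion (Janson, 1997), stated for unit noise. The map $F\mapsto\bar F$, where $\bar F(v)=\mathbb E_vF$, identifies $\mathcal P_p$ with the polynomials of degree at most $p$ on $\mathcal H$ that have Hilbert–Schmidt coefficient tensors. Moreover,

$$\mathbb E_vF^2=\sum_{j=0}^p\frac{\|D^j\bar F(v)\|_{\rm HS}^2}{j!}. \tag{4}$$

By Taylor's formula, these norms are uniformly equivalent for bounded $v$. For $e\in\mathcal H$, let $\partial_eF\in\mathcal P_{p-1}$ have mean function $\partial_e\bar F$. Comparing terms in (4) gives

$$\mathbb E_v(\partial_eF)^2\le p\|e\|^2\,\mathbb E_vF^2. \tag{5}$$

**Products of gates.** Let $X_1,\dots,X_{p-1}$ be independent, with means $\phi_j\in[0,1]$ and variances $\sigma_j^2$. Put $P=\prod_j(1+\sigma_j^2)$ and $\phi_p=1$. Their product $G$ satisfies $\mathbb EG^2\le P$ and

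$$\mathbb EG^2\le P\sum_{j=1}^p\sigma_1^2\cdots\sigma_{j-1}^2\,\phi_j^2. \tag{6}$$

To see this, expand $\prod_j(\phi_j^2+\sigma_j^2)$ and group the terms by the first index at which $\phi_j^2$ is selected.

## B The degree–budget law

The upper bound gates each frequency band separately. The lower bound compares the number of locations a polynomial can resolve with the spectrum of the signal on one pilot cell.

Subtract the known mean of $f$, and use maximum norms for frequencies and torus distances. For dyadic $t\le1$, let $h_t$ be the part of $h$ with frequencies $1/(2t)<|m|\le1/t$. Assumption (1) gives, for each integer $b\ge0$,

$$\|D^bh_t\|\le C_bt^{s-b},\qquad \|h(\theta+u)-h(\theta)\|\asymp|u|^{\min(s,1)}. \tag{7}$$

The first bound is Parseval's identity. Summing it over $t$ gives $h\in C^s$ and the upper chord bound.

For the lower chord bound, write the squared chord as $4\sum_m|\widehat f(m)|^2\sin^2(\pi m\cdot u)$. The coordinate unit vectors contribute at least $c|u|^2$. For small $u$, a fixed fraction of the frequencies $|m|\le1/(2d|u|)$ have $c\le|m\cdot u|\le1/2$, and together they contribute at least $c|u|^{2s}$.

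Define

$$\ell=k^{-1/(2\min(s,1))},\qquad\lambda=r\ell^{2s}=r/k^{\max(s,1)},\qquad w_j=\lambda^{\rho^j},\qquad\nu=\lfloor s\rfloor.$$

We prove $rR_p\asymp w_p$ for $\lambda\ge1$. For $\lambda<1$, the upper bound follows by adding noise to the pilot until $\lambda=1$. The lower bound $c/n$ holds for all estimators, by testing two points of $M$ at distance of order $n^{-1/2}$.

### B.1 Uniform upper bound

**Pilot localization.** Let $\widehat\theta$ maximize the pilot likelihood over a regular grid with mesh of order $\ell$. Let $y_0$ be a grid point nearest to $\theta$, and put $\Delta_y=\|h(y)-h(y_0)\|$. If $\Delta_y\ge4\|h(y_0)-h(\theta)\|$, the Gaussian tail bound shows that $y$ beats $y_0$ with probability at most $e^{-k\Delta_y^2/32}$.

By (7) and a union bound, every fixed moment of $U=1+|\widehat\theta-\theta|/\ell$ is uniformly bounded. Applying the same fit to all $n$ labels proves the unrestricted bound $O(1/n)$.

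**Linear statistics.** Use the seed to draw $p$ independent white noises $\zeta_j$, with average $\bar\zeta$. The variables $Z_1+\sqrt{p/r}(\zeta_j-\bar\zeta)$, $0\le j<p$, are independent observations of precision $r/p$. Dividing a Fourier coefficient of any one of them by $\widehat f(m)$ gives an unbiased estimate of $e^{-2\pi im\cdot\theta}$.

Consequently, for smooth scalar- or vector-valued $\psi$, copy $j$ supplies an affine statistic $X^{(j)}(\psi)$, linear in $\psi$, with mean $\psi(\theta)$. For any $t>0$ and a fixed integer $b\ge s+d/2$, its total variance is

$$\frac pr\sum_{m\ne0}\frac{\|\widehat\psi(m)\|^2}{|\widehat f(m)|^2}\le\frac{C}{rt^{d+2s}}\big(\|\psi\|_2^2+t^{2b}\|D^b\psi\|_2^2\big). \tag{8}$$

Let $\phi_{y,t}$ be a rescaled smooth cutoff with values in $[0,1]$, equal to one within distance $t$ of $y$ and zero beyond $2t$. Take it identically one if $t\ge1/4$. By (8), its statistic has variance at most $C/(rt^{2s})$.

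**Scales.** Define $t_0\le\dots\le t_p=\ell$ by $rt_j^{2s}=w_{p-j}$. Then $(t_{j+1}/t_j)^d=rt_j^{2s}$, so

$$(t_j/t_0)^d\prod_{1\le i<j}(rt_i^{2s})^{-1}=w_p,\qquad1\le j\le p. \tag{9}$$

Put $t_*=\ell\lambda^{1/(2(\nu+1-s))}$. We estimate the bands $t<t_0$ by zero, the bands $t>t_*$ jointly, and each remaining band separately. These estimates lie in orthogonal subspaces, so their risks add.

**Coarse bands.** The function $h^c=\sum_{t>t_*}h_t$ has bounded derivatives through order $\nu$, and $\|D^{\nu+1}h^c\|\le Ct_*^{s-\nu-1}$. Let $\psi$ be its order-$\nu$ Taylor polynomial at $\widehat\theta$, multiplied by $\phi_{\widehat\theta,1/8}$. Then $X^{(0)}(\psi)$ has variance $O(1/r)$ and squared bias at most

$$Ct_*^{2(s-\nu-1)}|\theta-\widehat\theta|^{2\nu+2}\le CU^{2\nu+2}/r.$$

This also holds for $|\theta-\widehat\theta|>1/8$, because both functions are bounded and $h^c=0$ unless $t_*<1$.

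**Gated bands.** For dyadic $t\in[t_0,t_*]$ with $t\le1$, take a nonnegative smooth partition of unity $\chi_{t,y}$ on the grid of mesh $t$. Each piece is supported within distance $t$ of $y$, with derivatives of order $b$ bounded by $C_bt^{-b}$. Let $\mathcal Y_t$ contain the grid points with $|y-\widehat\theta|\le t+\ell\sqrt{t/t_0}$. Use the degree-$p$ statistic

$$\widehat h_t=\sum_{y\in\mathcal Y_t}G_y\,X^{(0)}(\chi_{t,y}h_t),\qquad G_y=\prod_{j=1}^{p-1}X^{(j)}(\phi_{y,\max(t,t_j)}).$$

Every gate has mean one on the support of $\chi_{t,y}$. Given the pilot, the mean of $\widehat h_t$ is therefore $h_t(\theta)$ times a number in $[0,1]$. That number is one when $t\ge t_0U^2$. Including the omitted bands, the total squared bias is at most

$$C\sum_{t<t_0U^2}t^{2s}\le CU^{4s}w_p/r.$$

For the variance, condition also on the gates. Bounded overlap and (8) bound the conditional variance by $Cr^{-1}\sum_yG_y^2$. The conditional mean has $O(1)$ nonzero terms, each with variance at most $Ct^{2s}/(rt^{2s})=C/r$.

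For $j<p$, the number of grid points whose $j$th gate has nonzero mean is at most

$$C\{1+(t_j/t_0)^d(t_0/t)^{d/2}\}.$$

The same expression with $j=p$ bounds $|\mathcal Y_t|$. Since $rt_j^{2s}\ge1$, equations (6) and (9) give

$$r\operatorname{Var}(\widehat h_t\mid Z_0)\le C\{1+w_p(t_0/t)^{d/2}\}.$$

There are $O(1+\log\lambda)=O(w_p)$ gated bands. Summing over them and averaging over $U$ proves $rR_p\le Cw_p$.

### B.2 The resolution of a polynomial

In this subsection the noise has unit variance and there is no pilot. Let $g$ be any bounded measurable $\mathcal H$-valued function of a parameter $\theta\sim\pi$. Give $\mathcal P_j$ the Hilbert norm $\|F\|^2=\int\mathbb E_{g(\theta)}F^2\,d\pi$. Define the contraction

$$T_j:\mathcal P_j\to L^2(\pi),\qquad T_jF=\bar F\circ g,$$

and put $N_j=\|T_j\|_{\rm HS}^2$. This quantity acts as the number of locations resolved at degree $j$.

If $K_j(\theta)$ is the squared norm of the functional $F\mapsto\bar F(g(\theta))$, then $N_j=\int K_j\,d\pi$. It is finite by the norm equivalence in Appendix A, and $N_0=1$.

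**Lemma B.1 (Resolution recursion).** *Suppose $\sup_\theta\|g(\theta)-\widetilde g(\theta)\|\le\epsilon$ for a measurable $\widetilde g$. If the functions $\bar F\circ\widetilde g$, $F\in\mathcal P_j$, lie in a space of dimension $Q$, then*

$$N_j\le Q+2\sum_{i=1}^j(j\epsilon^2)^iN_{j-i}.$$

*Proof.* Let $\Pi$ project onto that space, and put $\widetilde TF=\bar F\circ\widetilde g$. Since $(I-\Pi)\widetilde T=0$,

$$N_j=\|\Pi T_j\|_{\rm HS}^2+\|(I-\Pi)T_j\|_{\rm HS}^2\le Q+\|T_j-\widetilde T\|_{\rm HS}^2.$$

Fix $\theta$ and set $e=\widetilde g(\theta)-g(\theta)$. Integrating (5) over the prior with this $e$ held fixed gives $\|\partial_e^iF\|\le(j\epsilon^2)^{i/2}\|F\|$. Taylor's formula for $\bar F$ is exact, and $\partial_e^iF\in\mathcal P_{j-i}$. Hence

$$|\widetilde TF(\theta)-T_jF(\theta)|\le\|F\|\sum_{i=1}^j\frac{(j\epsilon^2)^{i/2}}{i!}K_{j-i}(\theta)^{1/2}.$$

Take the supremum over unit $F$, square, and integrate. Cauchy–Schwarz and $\sum_{i\ge1}(i!)^{-2}<2$ finish the proof. □

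**Lemma B.2 (Risk from resolution).** *Suppose $\|\int\phi g\,d\pi\|^2\ge\mu\|\phi\|_{L^2(\pi)}^2$ on a $Q$-dimensional subspace of $L^2(\pi)$, where $\mu\ge0$. Every degree-$p$ estimator of $g(\theta)$ has Bayes risk at least $\mu(Q-N_p)$.*

*Proof.* For each coordinate $g_i$ of $g$, completing the square gives minimum risk $\|g_i\|^2-\|T_p^*g_i\|^2$. The sum over coordinates is $\operatorname{tr}\{(I-T_pT_p^*)\Sigma\}$, where $\Sigma=\sum_ig_i\otimes g_i$.

By the min–max principle, $\Sigma$ has orthonormal eigenfunctions $\phi_1,\dots,\phi_Q$ with eigenvalues at least $\mu$. Since $T_p$ is a contraction, the trace is at least $\mu\sum_{i\le Q}(1-\|T_p^*\phi_i\|^2)\ge\mu(Q-N_p)$. □

### B.3 Minimax lower bound

Let $\pi$ be uniform on a cube $J$ of side $\ell$, and put $g=\sqrt r\,h$.

**Removing the pilot.** Fix $\theta_0\in J$, and let $\mathcal L_\theta$ be the pilot likelihood ratio of $\theta$ to $\theta_0$. Under $\theta_0$,

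$$\log\mathcal L_\theta=\sqrt k\langle\varepsilon_0,h(\theta)-h(\theta_0)\rangle-\tfrac k2\|h(\theta)-h(\theta_0)\|^2.$$

By (7), the drift is bounded on $J$. The Gaussian increments have standard deviation at most $C(|\theta-\theta'|/\ell)^{\min(s,1)}$. Dudley's entropy bound and Jensen's inequality give $\mathbb E_{\theta_0}\inf_J\mathcal L_\theta\ge c$.

Change the pilot law to that under $\theta_0$, and condition on the pilot and seed. The risk of any readout is then at least $c$ times the optimal degree-$p$ Bayes risk under $\pi$ without a pilot.

**Bounding the resolution.** Divide $J$ into $Q$ equal cubes, and let $\widetilde g$ be an order-$\nu$ Taylor polynomial of $g$ on each. Its squared error is at most $C\lambda Q^{-2s/d}$. Each $\bar F\circ\widetilde g$ is piecewise polynomial of degree at most $p\nu$, so these functions lie in a space of dimension at most $CQ$.

Put $Q_j=w_1\cdots w_j$ and $Q_0=1$. Summing the geometric series of exponents gives $\lambda Q_j^{-2s/d}=w_j$. Apply Lemma B.1 with $Q=\lceil Q_j^{1/d}\rceil^d$. Induction on $j$ yields

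$$N_j\le CQ_j+C\sum_{i=1}^jw_j^iQ_{j-i}\le C'Q_j,$$

because $w_1\ge w_2\ge\dots$ implies $w_j^iQ_{j-i}\le Q_j$.

**Bounding the spectrum.** Now choose a $d$th power $Q\asymp Q_p$ with $Q\ge2N_p$, and put $t=\ell Q^{-1/d}$. Place a rescaled copy of one smooth mean-zero bump in each subcube.

Every $\phi$ in their span satisfies $\|\nabla\phi\|_2\le C\|\phi\|_2/t$. At least half of its Fourier mass therefore lies in $0<|m|\le C/t$. By (1),

$$\Big\|\int\phi g\,d\pi\Big\|^2=r\ell^{-2d}\sum_m|\widehat f(m)|^2|\widehat\phi(m)|^2\ge\frac{c\,rt^{2s}}Q\|\phi\|_{L^2(\pi)}^2.$$

Lemma B.2 gives Bayes risk at least $c\,rt^{2s}/2\asymp w_p$. This proves Theorem 3.1. □

**Proof of Corollary 3.2.** The curve $h_n$ is congruent to the frequency truncation of a shift family satisfying (1) with $d=1$. Truncation preserves the derivative bounds, and the first harmonic preserves the lower chord bound. This gives the geometric claims and the unrestricted risk bound.

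The preceding lower bound uses the lower inequality in (1) only for $|m|\le C/t\asymp(r/w_p)^{1/(2s)}$. Since $w_p\to\infty$, these frequencies are eventually retained.

If $\beta>1/(2s)$, then eventually $2m_n\le k\le r$, so the stated designs exist. The regression residuals are independent noise and can be placed in the seed. Given them, a degree-$p$ polynomial of the main labels has degree at most $p$ in $Z_1$. □

## C Exact edge constants

We first solve the problem of estimating one pixel under a locally flat prior. We then integrate its cost against the pilot posterior.

Rescale so that $\theta\in[0,T]$, with $T=ra$, and the main noise has unit variance. The loss is multiplied by $r$, and the pilot noise has variance $L=r/k$.

The pixel at $x$ equals $H(\theta-x)$, where $H=1_{(0,\infty)}$. Given the pilot and seed, a finite-risk readout lies in $L^2(dx)\otimes\mathcal P_p$, so almost every pixel estimate belongs to $\mathcal P_p$. When treating one pixel, we translate it to the origin and write

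$$\mathcal R_F(\theta)=\mathbb E_\theta(F-H(\theta))^2.$$

For upper bounds, extend both blocks to the whole line with drift $1\{y<\theta\}$. Outside the original interval this drift is known, so the seed can simulate the extra data. For Lipschitz $\phi$ with compactly supported derivative,

$$X_\phi=\phi(-\infty)+\int\phi'\,dZ_1\sim N(\phi(\theta),\|\phi'\|_2^2).$$

These statistics are independent when their derivatives have essentially disjoint supports.

### C.1 An attaining pixel estimator

**Lemma C.1.** *Fix $p$, let $\Lambda\to\infty$, and put $W=(\Lambda/4)^\gamma$. There are $F_\Lambda\in\mathcal P_p$ and functions $U_\Lambda\ge0$ supported in $\{|\theta|\le\Lambda^{1-\gamma/3}\}$ such that, uniformly in $\theta$,*

$$\mathcal R_{F_\Lambda}(\theta)\le U_\Lambda(\theta)+(\gamma+o(1))\frac W\Lambda,\qquad\int U_\Lambda\le(1-\gamma+o(1))W.$$

*Proof.* Put $K=\log W$ and $\kappa(x)=(e^{-x}-e^{-K})_+/(1-e^{-K})$ for $x\ge0$. Then $2\int\kappa^2\le1$ and $2\int\kappa'^2=1+o(1)$. Define the continuous ramp

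$$H_t(\theta)=H(\theta)-\tfrac12\operatorname{sgn}(\theta)\kappa(|\theta|/t)\quad(\theta\ne0),\qquad H_t(0)=\tfrac12.$$

It satisfies $\|H_t-H\|_2^2\le t/4$ and $\|H_t'\|_2^2=(1+o(1))/(4t)$.

*Gating.* Given $\psi$ supported in $[-z_0,z_0]$ and widths $\tau_1,\dots,\tau_{p-1}$, set

$$z_j=z_{j-1}+K\tau_j,\qquad\phi_j(\theta)=\kappa\big((|\theta|-z_{j-1})_+/\tau_j\big),\qquad Y=X_\psi\prod_{j=1}^{p-1}X_{\phi_j}.$$

The factors are independent, and $\mathbb E_\theta Y=\psi(\theta)$. The gates have $\sigma_j^2=(1+o(1))/\tau_j$ and $\int\phi_j^2\le2z_{j-1}+\tau_j$. By (6),

$$\operatorname{Var}_\theta Y\le(P-1)\psi(\theta)^2+P\|\psi'\|_2^2\sum_{j=1}^p\sigma_1^2\cdots\sigma_{j-1}^2\phi_j(\theta)^2. \tag{10}$$

The term $j=p$ is constant. All other terms have compact support.

*Main term.* Put $t_j=2W^{2^j}$ and $b=W^{3/2}$. We estimate $H_{t_0}(\theta)$ without bias, so the integrated squared bias for $H$ is at most $W/2$.

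Gate $\psi=H_{t_0}-H_b$ with $z_0=Kb$ and $\tau_j=t_j$. Here $\|\psi'\|_2^2\le(1+o(1))/(4t_0)$ and $z_{j-1}=o(t_j)$. The first term in (10) has integral $o(1)$. Up to factors $1+o(1)$, the integral of term $j<p$ and the value of term $p$ are bounded by

$$\frac{t_j}{4t_0\cdots t_{j-1}}=2^{-j-1}W\qquad\text{and}\qquad\frac1{4t_0\cdots t_{p-1}}=\frac{\gamma W}\Lambda,$$

respectively. With the bias, the integrals sum to $(1-\gamma+o(1))W$.

*Remainder.* Let $b_*$ be the first member of $b,2b,4b,\dots$ that is at least $\Lambda/\sqrt W$. Write

$$H_b=H_{b_*}+\sum_{t=b,2b,\dots,b_*/2}(H_t-H_{2t}).$$

Estimate the first term linearly, with variance $O(\sqrt W/\Lambda)$. Gate each difference with $z_0=2Kt$ and $\tau_j=\max(t,t_j)$.

For each difference, $\|\psi'\|_2^2=O(1/t)$, $(P-1)\int\psi^2=O(1)$ and $\int\phi_j^2=O(K\tau_j)$. Since $t_0/t=O(W^{-1/2})$, the compactly supported part of (10) has integral $O(K\sqrt W)$. Its constant part is $O(\sqrt W/\Lambda)$.

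There are $O(K)$ differences, so Cauchy–Schwarz multiplies these bounds by $O(K^2)$ for the whole remainder $Y'$. Add it to the main term $Y$, using

$$\operatorname{Var}(Y+Y')\le(1+K^{-1})\operatorname{Var}Y+(1+K)\operatorname{Var}Y'.$$

The remainder is negligible because $K^4\sqrt W=o(W)$. All supports have radius $O(K\Lambda/\sqrt W)=o(\Lambda^{1-\gamma/3})$. □

### C.2 Pixel lower bounds

For $F\in\mathcal P_p$, let $g_j(\theta;y_1,\dots,y_j)$ be the symmetric kernel of $D^j\bar F$ at the signal with edge $\theta$. Before translation, Taylor's formula gives

$$g_j(\theta;y)=\sum_{i=0}^{p-j}\frac1{i!}\int_{[0,\theta]^i}g_{j+i}(0;y,y')\,dy'.$$

For almost every $y$, this is absolutely continuous in $\theta$. Symmetry gives, almost everywhere,

$$\partial_\theta g_j(\theta;y)=g_{j+1}(\theta;y,\theta),\qquad\partial_\theta g_p=0. \tag{11}$$

We also use the elementary bound

$$\sup_I\phi^2\le|I|^{-1}\int_I\phi^2+2\int_I|\phi\phi'| \tag{12}$$

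for an absolutely continuous function on an interval $I$.

Let $J=[-\ell/2,\ell/2]$ lie in the translated parameter interval, with $\ell\ge1$. Put $A_0=\int_J(g_0-H)^2$ and $B_j=\int_J\|\partial_\theta g_j\|^2\,d\theta$. For $j\ge1$, put

$$A_j=\int_J\|g_j\|^2\,d\theta,\qquad S_j=\int\sup_{\theta\in J}g_j(\theta;y)^2\,dy.$$

By (4), the integrated variance is $V=\sum_{j\ge1}A_j/j!$, and $\int_J\mathcal R_F=A_0+V$.

**Lemma C.2 (Bounds uniform in degree).** *For every $p\ge1$ and $1\le j\le p$,*

$$B_{j-1}\le S_j\le8(j+1)!\,\ell^{-2^{j-p}}V. \tag{13}$$

*Consequently, $\int_J\mathcal R_F\ge\ell^\gamma/12$.*

*Proof.* Equations (11) and (12) give $B_{j-1}\le S_j\le A_j/\ell+2\sqrt{A_jB_j}$. Start from $B_p=0$ and use $A_j\le j!V$. Downward induction proves (13), since $1+2\sqrt{8(j+1)(j+2)}\le8(j+1)$ for $j\ge1$.

The function $g_0-H$ jumps by one at zero, so its two squared one-sided limits sum to at least $1/2$. Applying (12) on each side gives, for $0<z\le\ell/2$,

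$$\frac12\le\frac{A_0}z+2\Big(A_0\int_{-z}^zg_0'^2\Big)^{1/2}. \tag{14}$$

Take $z=\ell/2$ and use $B_0\le16\ell^{-2\gamma}V$. The right side is at most $6\ell^{-\gamma}(A_0+V)$. □

The factorials in (13) lose a constant. To recover it, we confine the arguments of each kernel to disjoint annuli.

**Lemma C.3 (Sharp pixel cost).** *Fix $p$ and $\delta>0$. As $\Lambda\to\infty$, uniformly over $F\in\mathcal P_p$ and probability densities $\pi$ with $\pi\ge1/\Lambda$ on $J=[-\delta\Lambda,\delta\Lambda]$,*

$$\Lambda\int\mathcal R_F\,\pi\ge(1-o(1))(\Lambda/4)^\gamma.$$

*Proof.* Put $w=\Lambda^\gamma$ and $\ell_j=w^{2^j}$. We may assume that the left side is at most $w$. Then $V\le w$, and (13) gives $B_{j-1}\le S_j\le Cw/\ell_j$.

Since $g_p$ does not depend on $\theta$, the left side is at least $w\sum_{j=0}^p\alpha_j$, where

$$\alpha_j=\frac{A_j}{j!\,w}\quad(0\le j<p),\qquad\alpha_p=\frac{\Lambda\|g_p\|^2}{p!\,w}.$$

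Set $z_0=0$ and $z_j=\sqrt w\,\ell_{j-1}$ for $1\le j\le p$. Then $z_j/\ell_j\le w^{-1/2}$, so $[-z_p,z_p]\subset J$ eventually. Define

$$E_j=\{y:z_{i-1}<|y_i|\le z_i,\ 1\le i\le j\},\qquad b_j=\int_{E_j}g_j(y_j;y)^2\,dy,\qquad\beta_j=\frac{\ell_jb_j}w.$$

All $\alpha_j$ and $\beta_j$ are bounded. The $j!$ coordinate permutations of $E_j$ are disjoint, so $\int_{E_j}g_j(\theta;y)^2\,dy\le\|g_j(\theta)\|^2/j!$. In particular, $\beta_p\le\alpha_p$.

For $1\le j<p$ and $y\in E_j$, apply (12) to $g_j(\cdot;y)$ on $[-z_{j+1},y_j]$ and on $[y_j,z_{j+1}]$. Average the two bounds at $\theta=y_j$, and integrate over $E_j$. Splitting the mixed integral at $|\theta|=z_j$ gives

$$b_j\le\frac{w\alpha_j}{2(z_{j+1}-z_j)}+\sqrt{2z_jS_jB_j}+\sqrt{w\alpha_jb_{j+1}}.$$

The last term uses (11): the integral of $(\partial_\theta g_j)^2$ over $y\in E_j$ and $z_j<|\theta|\le z_{j+1}$ equals $b_{j+1}$.

After multiplication by $\ell_j/w$, the first two terms are $O(w^{-1/2})$ and $O(w^{-1/4})$. Thus $\beta_j\le\sqrt{\alpha_j\beta_{j+1}}+o(1)$. Equation (14) at $z=z_1$ gives $1/4\le\sqrt{\alpha_0\beta_1}+o(1)$. Iterating,

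$$\frac14-o(1)\le\prod_{j=0}^p\alpha_j^{\mu_j},\qquad\mu_j=2^{-j-1}\ (j<p),\quad\mu_p=2^{-p}.$$

The weights sum to one and satisfy $\prod_j\mu_j^{-\mu_j}=4^{1-\gamma}$. The weighted arithmetic–geometric mean inequality now gives $\sum_j\alpha_j\ge4^{-\gamma}-o(1)$. □

**Risk without a pilot.** Apply Lemma C.1 at every pixel with $\Lambda=T$. The integrated risk is at most $(1+o(1))(T/4)^\gamma$, uniformly in $\theta$. Conversely, apply Lemma C.3 under the uniform prior at every pixel in $[\delta T,(1-\delta)T]$, and then let $\delta\downarrow0$. This proves the case $k=0$.

### C.3 The pilot posterior

Measure position in units of $L$, with the true edge at zero. On the extended line, the normalized pilot likelihood is

$$q(u)=I^{-1}e^{\mathsf B(u)-|u|/2},\qquad I=\int_{\mathbb R}e^{\mathsf B(u)-|u|/2}\,du,$$

where $\mathsf B$ is two-sided standard Brownian motion.

Dufresne's identity states that $\int_0^\infty e^{\mathsf B(u)-u/2}\,du$ has the law of $2/\eta$, with $\eta$ standard exponential. Hence $I$ has the law of $2/\eta_1+2/\eta_2$ for independent copies. The sum $\eta_1+\eta_2$ is Gamma$(2)$ and is independent of the uniform variable $\eta_1/(\eta_1+\eta_2)$. For $0<\gamma<1$, it follows that

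$$\mathbb EI^\gamma=2^\gamma\,\frac{\Gamma(2-\gamma)\Gamma(1-\gamma)^2}{\Gamma(2-2\gamma)}. \tag{15}$$

It remains to prove $rR_p\sim(L/4)^\gamma\mathbb EI^\gamma$, for which we need two more facts.

The ratio $q(u)/q(0)$ is a likelihood ratio. Change of measure and translation give

$$\mathbb E_0q(u)^{1-\gamma}=\mathbb E_u[q(0)q(u)^{-\gamma}]=\mathbb E_0[q(-u)q(0)^{-\gamma}].$$

Integrating over $u$ yields

$$\mathbb E\int q^{1-\gamma}=\mathbb EI^\gamma. \tag{16}$$

Let $\widehat u$ be the almost surely unique mode of $q$. Doob's inequality, applied after time $t$, gives $\Pr(\widehat u>t)\le\mathbb E\min(1,e^{\mathsf B(t)-t/2})\le e^{-t/8}$. Put $D=16\log L$. Using the plug-in step at pixels with $|u-\widehat u|>D$ therefore costs at most

$$L\,\mathbb E(|\widehat u|-D)_+\le16/L. \tag{17}$$

### C.4 Matching minimax bounds

**Uniform upper bound.** Fix $0<\delta<1$, and set

$$\widetilde q(u)=\min\{q(u),1/\delta\}+\delta(1+|u-\widehat u|)^{-4}.$$

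Partition the line into blocks of length $\delta$, with an independent uniform offset. On each block $J$ meeting $[\widehat u-D,\widehat u+D]$, use the translated estimators of Lemma C.1 with $\Lambda_J=L/\inf_J\widetilde q$. Use the plug-in step elsewhere.

This rule is translation equivariant, so it suffices to bound its risk at zero. Restricting its output to $[0,T]$ can only reduce the loss.

We have $\delta L/2\le\Lambda_J\le C_\delta L\log^4L$. The errors in Lemma C.1 are therefore uniform over the blocks, and every $U_{\Lambda_J}$ has support radius $o(L)$. The constant terms contribute at most

$$(\gamma+o(1))(L/4)^\gamma\int\widetilde q^{\,1-\gamma}\le(\gamma+o(1))(L/4)^\gamma\Big(\int q^{1-\gamma}+2\sqrt\delta\Big).$$

Only blocks within a deterministic distance $o(1)$ of zero contribute a compactly supported term. Averaged over the offset, their number is $1+o(1)$. Each contributes at most

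$$(1-\gamma+o(1))(L/4)^\gamma\sup_{|u|\le2\delta}\max\{q(u)^{-\gamma},\delta^\gamma\}.$$

As $\delta\downarrow0$, the expected supremum tends to $\mathbb EI^\gamma$. Dominated convergence applies by Hölder's inequality, because $\mathbb EI^{3/4}<\infty$ and $\sup_{|u|\le2}|\mathsf B(u)|$ has all exponential moments. Together with (16) and (17), this gives

$$\limsup\frac{rR_p}{(L/4)^\gamma}\le\mathbb EI^\gamma.$$

**Minimax lower bound.** Use the uniform prior on $[0,T]$. In units of $L$, let $\Theta\in[0,ka]$ be the true edge, and let $\bar q$ be its posterior density, extended by zero. Put

$$\bar q_\delta(u)=\inf_{|u'-u|\le\delta}\bar q(u')\le\frac1{2\delta}.$$

Where $\bar q_\delta(u)>\delta$, apply Lemma C.3 at pixel $Lu$, with $\Lambda=L/\bar q_\delta(u)$ and with $\delta^2$ in place of $\delta$. Integrating over pixels gives

$$\frac{rR_p}{(L/4)^\gamma}\ge(1-o(1))\,\mathbb E\int\bar q_\delta^{\,1-\gamma}1\{\bar q_\delta>\delta\}=(1-o(1))\,\mathbb E\left[\frac{\bar q_\delta(\Theta)^{1-\gamma}}{\bar q(\Theta)}1\{\bar q_\delta(\Theta)>\delta\}\right].$$

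Given $\Theta$, the function $\bar q(\Theta+\cdot)$ is distributed as $e^{\mathsf B(u)-|u|/2}$ normalized on $[-\Theta,ka-\Theta]$. Couple these functions using a single Brownian path and a single independent uniform variable $\Theta/(ka)$. As $ka\to\infty$, they converge almost surely to $q$, uniformly on compact sets.

Apply Fatou's lemma first in this limit and then as $\delta\downarrow0$. The resulting lower bound is $\mathbb Eq(0)^{-\gamma}=\mathbb EI^\gamma$. Since $r/n\to1$, equation (15) proves Theorem 4.1. □

## D The critical degree

We keep the scaling of Appendix C. All constants below are absolute.

**Upper bound.** Put $m=\max\{2,\lceil\log_2\log_2L\rceil\}$ and $t_j=4\cdot2^{2^j}$, so that $t_{j+1}=t_j^2/4\ge2t_j$. Let $\phi_j$ be the trapezoid equal to one on $[-t_j,t_j]$ and zero outside $[-2t_j,2t_j]$. The statistics $X_j=X_{\phi_j}$ are independent, with variances $2/t_j$.

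Set $G_j=X_j\cdots X_m$ and $G_{m+1}=1$. The product $\prod_j(1+2/t_j)$ converges, so (6) gives

$$\mathbb E_\theta G_j^2\le C,\qquad\int_{|\theta|\le t_{m+1}}\mathbb E_\theta G_j^2\,d\theta\le C\sum_{i=j}^{m+1}t_i\prod_{j\le l<i}\frac2{t_l}\le2Ct_j. \tag{18}$$

Let $\Psi$ be the degree-nine polynomial with $\Psi(0)=0$, $\Psi(1)=1$, and $\Psi'(x)$ proportional to $x^4(1-x)^4$. Let $\psi_j$ rise linearly from zero to one on $[-t_j,t_j]$ and be constant on either side. Put $Y_j=\Psi(X_{\psi_j})$. Gaussian moments give

$$\mathbb E_\theta(Y_j-H(\theta))^2\le C\big(1\{|\theta|\le t_j\}+t_j^{-5}\big).$$

Define

$$F=Y_0G_2+\sum_{j=1}^{m-1}Y_j(1-X_{j+1})G_{j+2}.$$

Its degree is at most $m+8\le\log_2\log_2L+10$. The weights multiplying the $Y_j$ telescope to one, so $F-H$ is the same sum with $Y_j-H$ in place of $Y_j$.

The factors within each summand are independent, and $\mathbb E_\theta(1-X_{j+1})^2\le1\{|\theta|>t_{j+1}\}+8/t_j^2$. The $j$th error term therefore has second moment at most

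$$C\big(t_j^{-2}1\{|\theta|\le t_j\}+t_j^{-5}\big)\,\mathbb E_\theta G_{j+2}^2.$$

This includes $j=0$ after enlarging $C$. By (18) and $t_{j+2}\le t_j^4$, its integral over $|\theta|\le t_{m+1}$ is at most $C/t_j$. Since $\sum_jt_j^{-1/2}<\infty$, Minkowski's inequality gives $\int_{|\theta|\le t_{m+1}}\mathcal R_F\le C$.

The function $\mathcal R_F$ is constant on each half-line beyond $\pm2t_m$, and $2t_m\le t_{m+1}/2$. Both constants are thus at most $C/t_{m+1}\le C/L^2$. Hence $\mathcal R_F$ has bounded integral on every interval of length at most $32L^2$.

Without a pilot, use translates of $F$ at every pixel. With a pilot, use them in the window $|u-\widehat u|\le D$, which covers a pixel interval of length $32L\log L$, and apply (17) outside it. In both cases $rR_p\le C$.

**Lower bound.** Take the uniform prior on $[0,L]\subset[0,T]$. Apply Lemma C.2 with $\ell=L/2$ at every pixel in $[L/4,3L/4]$. For each value of the pilot and seed, the risk averaged over this prior is at least $(L/2)^\gamma/24$.

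When there is a pilot, its likelihood ratio relative to $\theta=0$ is $e^{\mathsf B(u)-u/2}$, with $u=\theta/L\in[0,1]$. By Jensen's inequality, its infimum has expectation at least $e^{-1/2-\sqrt{2/\pi}}>1/4$. The change of measure used in Appendix B.3 gives

$$rR_p\ge\frac{(L/2)^\gamma}{96}\ge\frac{L^\gamma}{140}.$$

This proves Theorem 4.2. □
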